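# Exact Admission Control for Opportunistic Power Scheduling over Independent Channels with an Arbitrarily Small Power Margin

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study admission control for a downlink in which the number of scheduled mobiles and their powers change from slot to slot. Each mobile has finitely many channel states and transmission modes, and its utility need not be concave. The channel statistics are known, and the channels are independent, possibly conditionally on a common variable with an explicitly listed range. Deciding whether given performance requirements can be met is #P-hard. We show that any fixed relative power margin removes this obstacle. A deterministic polynomial-time algorithm either correctly declares the requirements infeasible, or constructs a scheduler that stays within the margin in every slot, meets every requirement with no error, and attains at least the optimal total utility of the original system. The result extends to any fixed number of shared resources, each given the margin. The degree of the polynomial grows as the margin shrinks, and we show that this is unavoidable under the exponential time hypothesis.

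## I. Introduction

A scheduler can honor Quality of Service (QoS) requirements only if they are jointly feasible. The base-station must therefore decide which mobiles to admit before it schedules them. Under opportunistic scheduling, this decision depends on the best use of every joint channel state, and the number of such states is exponential in the number of mobiles.

Lee, Mazumdar, and Shroff [1] formulated opportunistic power scheduling for “dynamic multi-server” systems, in which several mobiles share the transmission power of a slot. Their dual algorithm is optimal for strictly concave utilities, and for non-concave utilities they show that the duality gap vanishes asymptotically. They assume that an admission controller has made the problem feasible, and they leave its design open.

Earlier work that bears on this question can be classified as “exact” or “approximate.” Exact results are available when at most one mobile, or at most a fixed number of non-interfering mobiles, is served in a slot, as in [2], [3]. For independent channels, feasibility is then described by Border’s theorem from auction theory [4] and its extensions, and it can be tested in polynomial time [5], [6]. Gopalan, Nisan, and Roughgarden [7] showed that #P-hardness blocks such theorems even in very simple settings beyond these.

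Approximate results cover general systems, but they relax the QoS requirements. Stochastic dual and queue-based methods [8], [9] and sampling methods [10] allow an additive error and take time polynomial in its inverse. Feasible service levels for a pooled resource are characterized in [11] through the expected optimum of a weighted allocation problem, a quantity that is #P-hard to evaluate in our setting. Admission is decided in [12] from the limiting behavior of a running algorithm. Contention resolution schemes [13], [14] give simple tests, but deliver only a constant fraction of each requirement. An additive QoS error is costly when a mobile asks for an outage probability such as $10^{-9}$, whereas a small margin in the link budget is routine.

In this paper, we place the entire approximation in the power budget. For known, conditionally independent channels and finitely many states and modes per mobile, we prove the following.

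- For every fixed $\eta>0$, admission control and optimal scheduling can be solved in polynomial time, with no error in QoS or total utility, if the scheduler may use $1+\eta$ times the power budget (Theorem 1).
- The same holds for any fixed number of shared resources, such as the powers of several base-stations (Theorem 2). Thus, for packing constraints of fixed dimension, the barrier of [7] disappears under any fixed margin.
- Without a margin the problem is #P-hard. With margin $\eta$, the exponent of the running time must be $\Omega(1/\eta)$ under the exponential time hypothesis (Theorem 3).

Capacity margins are also used for bursty connections in [15], [16]. There, a set of connections is evaluated by its overflow probability, while we must optimize over all state-dependent schedulers. We borrow the separation of large and small items from knapsack algorithms [17], [18], a one-step shift that resembles linear grouping [19], the choice of a lightly used scale from [20], and the use of the ellipsoid method with an approximate oracle from [21]. To our knowledge, the new ingredient is a per-slot rule that is never worse than the optimum, yet never computes the total utility of an allocation. It uses only a bounded number of prices, power sums, and individual channel states. For this reason its expected performance can be computed exactly.

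Section II gives the system model, and Section III develops the algorithm. Section IV contains examples and Section V the lower bounds. A small numerical example follows in Section VI, and Section VII concludes.

## II. System Model

We consider a time-slotted downlink with $M$ mobiles and power limit $P_T$. Mobile $i$ has a local state $s_i$ in a finite set $S_i$. The system state $s=(s_1,\dots,s_M)$ has the stationary distribution

$$\pi_s=\sum_{\omega}\rho_\omega\prod_{i=1}^M\pi_{\omega,i}(s_i),\tag{1}$$

where $\omega$ ranges over an explicitly listed set. A single value of $\omega$ gives independent channels. Several values can represent common shadowing or interference.

In local state $s_i$, mobile $i$ has a finite list of *modes*. A mode $a$ has a power $p(a)\in[0,P_T]$, a utility $U(a)\ge0$, and a vector $g(a)\in\mathbb Q^J$ of contributions, of either sign, to $J$ constraints. Every list contains an idle mode of zero power. All data are rational, and $L$ denotes their total binary length. The number of system states may be exponential in $L$.

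A *policy* selects one mode for each mobile as a possibly randomized function of $s$. A deterministic policy is called a *rule*. A policy has *budget* $P$ if the selected powers always sum to at most $P$.

*Remark 1:* This model includes intracell interference. In [1], the signal quality of mobile $i$ is

$$\frac{N_iG_iP_i}{\theta G_i(\sum_jP_j-P_i)+I_i},$$

where $G_i$ is the path gain, $I_i$ the noise and intercell interference, $N_i$ a constant, and $\theta$ the orthogonality factor. Scaling all powers up to a total of $P_T$ lowers no signal quality. Hence, targets $\gamma_i$ are jointly attainable if and only if $\sum_ip_i\le P_T$, where

$$p_i=\Big(\theta P_T+\frac{I_i}{G_i}\Big)\frac{\gamma_i}{N_i+\theta\gamma_i}.\tag{2}$$

Each target is thus a mode whose power depends only on the local state.

*Remark 2:* If $\theta=0$, a budget of $(1+\eta)P_T$ is simply more transmission power. For any $\theta$, if $\sum_ip_i\le(1+\eta)P_T$, the base-station can instead transmit $p_i/(1+\eta)$ and stay within $P_T$. By (2), mobile $i$ then has signal quality at least $\gamma_i/(1+\eta(1+\theta\gamma_i/N_i))$. The margin can therefore also be provided as a small reserve in the signal quality targets.

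## III. Admission Control and Power Scheduling

The *performance vector* $r=(r_0,\dots,r_J)$ of a policy that selects modes $a_i$ is given by $r_0=E\sum_iU(a_i)$ and $r_j=E\sum_ig_j(a_i)$. Let $\mathcal R$ be the polytope of performance vectors of the policies with budget $P_T$. The problem of [1] with separable constraints, with randomization allowed, is

$$\text{(P)}\qquad\max\ r_0\quad\text{s. t.}\quad r_j\ge K_j,\ \ j=1,\dots,J,\qquad r\in\mathcal R.$$

We say that an algorithm *solves (P) with margin* $\Delta$ if it always does one of the following.

- It *rejects*, and (P) is infeasible.
- It *admits*, and returns a policy with budget $P_T+\Delta$ that satisfies $r_j\ge K_j$ for all $j$. If (P) is feasible, then $r_0$ is at least the optimal value of (P).

*Theorem 1: In the model of Section II, for every rational $\eta\in(0,1]$, a deterministic algorithm solves (P) with margin $\eta P_T$ in time $(L/\eta)^{O(\eta^{-3}\log(2/\eta))}$. The returned policy is a mixture of at most $J+1$ rules, each of which runs in time polynomial in $L$ and $1/\eta$ per slot.*

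More generally, each mode may consume a nonnegative vector of $d$ resources, each with its own per-slot budget.

*Theorem 2: In the model of Section II with $d$ resources, for every fixed $d$ and $\eta\in(0,1]$, a deterministic algorithm solves (P) with a margin of $\eta$ times each budget in time polynomial in $L$. The returned policy also runs in polynomial time per slot.*

*Proof:* See Appendix B. ■

The rest of this section proves Theorem 1.

### A. Reduction to a Weighted Problem

For weights $w\in\mathbb Q_+^{J+1}$, define the *value* of mode $a$ as $w\cdot(U(a),g(a))$, and let $\Psi(w)=\max_{r\in\mathcal R}w\cdot r$. This is the expected optimal value of a slot. We will not need to evaluate it.

*Proposition 1: Suppose that a subroutine, given $w$, returns a rule that respects the enlarged budget, together with its exact performance vector $r$, and that $w\cdot r\ge\Psi(w)$. Then (P) can be solved with the corresponding margin in time polynomial in $L$, counting each call as one step. The weights used have length polynomial in $L$, and the returned policy mixes at most $J+1$ of the rules. This holds for any number of resources.*

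*Proof:* See Appendix A. ■

From now on we fix $w$. Choose a power unit $q$, and call $\lceil p(a)/q\rceil$ the *size* of mode $a$. For an integer $x\ge0$, let $v_i(x)$ be the largest value of a mode of size at most $x$ in the current local state of mobile $i$. Allocating $x$ to the mobile means selecting that mode, with ties broken in a fixed way. The function $v_i$ is nondecreasing. Let $B=\lfloor P_T/q\rfloor+M$ and

$$V^*(s)=\max\Big\{\sum_iv_i(x_i)\ \Big|\ \sum_ix_i\le B\Big\}.$$

Modes of total power at most $P_T$ have total size at most $B$, so $\Psi(w)\le EV^*(s)$. It therefore suffices to find a rule whose value is at least $V^*(s)$ in every state and whose performance vector we can compute.

### B. Scheduling by Price

Fix an integer $u\ge1$ and take the upper concave envelope of $v_i$ on $\{0,\dots,u\}$. We call its maximal linear pieces *segments*. A segment has an integer length of at most $u$ and a nonnegative slope. We label it with its mobile, its local state, and its position on the envelope. We order the segments of all mobiles and all local states once, by decreasing slope, breaking ties by label.

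In state $s$, lay the segments of a set $A$ of mobiles end to end in this order, as half-open intervals starting from zero and containing their right ends. Let $\lambda_A(z)$ be the slope at position $z$. For integers $0\le x_i\le u$,

$$\sum_{i\in A}v_i(x_i)\le\sum_{i\in A}v_i(0)+\int_0^{\sum_{i\in A}x_i}\lambda_A(z)\,dz,\tag{3}$$

because $v_i$ lies below its envelope and the list starts with the largest slopes. Equality holds if $x$ is the allocation formed by a prefix of whole segments. Indeed, the segments of each mobile appear in their natural order, and the envelope equals $v_i$ at their endpoints. We write $\lambda$ for $\lambda_A$ when $A$ contains all mobiles.

Pricing of this kind is used for a single slot in [25]. It already gives a fully polynomial algorithm if the margin slightly exceeds the largest power $P_{\max}$ of any mode.

*Proposition 2: In the model of Section II, for rational $\eta\in(0,1]$, (P) can be solved with margin $(1+\eta)P_{\max}$ in time polynomial in $L$ and $1/\eta$.*

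*Proof:* The case $P_{\max}=0$ has no coupling within a slot. Otherwise, we may assume $P_T\le MP_{\max}$. Take $q=\eta P_{\max}/M$ and $u=\lceil P_{\max}/q\rceil$, and grant every segment that starts before position $B$. Since $v_i$ is constant beyond $u$, (3) shows that the value is at least $V^*(s)$. The power is at most $q(B+u-1)\le P_T+(1+\eta)P_{\max}$.

Given $\omega$ and $s_i$, the starting position of a segment of mobile $i$ is a sum of independent integers in $[0,u]$. Its distribution is obtained by convolution. This gives the distribution of the allocation of mobile $i$, and hence the performance vector. Proposition 1 applies. ■

### C. A Rule for an Arbitrarily Small Margin

If one mobile can use much more power than the margin, prices alone do not suffice. The scheduler must then weigh one large transmission against the total value of many small ones. The distribution of that total is hard to compute, so we design a rule that does not use it.

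Set

$$k=1+\lceil6/\eta\rceil,\qquad q=\frac{P_T}{(k-1)M},\qquad\tau=M,$$

so that $B=k\tau$. Add $k+1$ dummy mobiles that have one state, zero contributions, and $v_i\equiv0$. Form the segments with $u=\tau$.

For $t=1,\dots,k+1$, let $e_t$ be the segment that contains position $t\tau$, and let $\lambda_t$ be its slope. The *baseline* $x^t$ is the allocation formed by the prefix that ends with $e_t$. Its size $D_t=\sum_ix_i^t$ lies in $[t\tau,(t+1)\tau)$. Let $W_t=\sum_iv_i(x_i^t)$ be its value. In place of $W_t$ we use

$$\hat W_t=\tau\sum_{l=1}^{t-1}\lambda_l+\lambda_t(D_t-t\tau).$$

*Lemma 1: In each state there is a number $\kappa$ such that, for all $t$,*

$$\hat W_t+\kappa\le W_t\le\hat W_t+\kappa+\tau\lambda_t.\tag{4}$$

*Proof:* By the case of equality in (3),

$$R_t:=W_t-\hat W_t=\sum_iv_i(0)+\int_0^{t\tau}\lambda(z)\,dz-\tau\sum_{l<t}\lambda_l.$$

On $(t\tau,(t+1)\tau]$ we have $\lambda_{t+1}\le\lambda(z)\le\lambda_t$. Thus $R_t$ is nonincreasing and $R_t-\tau\lambda_t$ is nondecreasing. With $\kappa=R_{k+1}$, we get $R_t\ge\kappa$ and $R_t-\tau\lambda_t\le\kappa-\tau\lambda_{k+1}\le\kappa$. ■

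The number $\kappa$ may be arbitrarily large, but it cancels when two baselines are compared. The next lemma shows that a little extra power pays for the remaining error $\tau\lambda_t$.

*Lemma 2: In each state there are an index $t$, a set $F$ of fewer than $k$ mobiles, and positive integers $\delta_i$, $i\in F$, such that $\sum_F\delta_i\le B$, $D_t+\sum_F\delta_i\le B+3\tau$, and*

$$W_t+\sum_{i\in F}\big(v_i(x_i^t+\delta_i)-v_i(x_i^t)\big)\ge V^*(s)+\tau\lambda_t.\tag{5}$$

*Proof:* Let $x^*$ attain $V^*(s)$ and give nothing to the dummies. Let $F=\{i\mid x_i^*>\tau\}$, let $A$ be its complement, and let $c=\sum_Ax_i^*$. Then $|F|<k$ and $c+|F|\tau\le B$.

Because of the dummies, the list of $A$ contains position $c+\tau$. Let $z$ be the position of the same point in the full list. The segments of $F$ have total length $|F|\tau$, so $\tau\le z\le B+\tau$. Let $t=\lceil z/\tau\rceil\le k+1$. Then $z\le D_t<z+2\tau$, and so $Y=\sum_Ax_i^t$ satisfies

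$$c+\tau\le Y\le c+3\tau.$$

We have $\lambda_A\ge\lambda_t$ on $(0,Y]$. Applying (3) to $x^*$, and its case of equality to $x^t$, we obtain

$$\sum_Av_i(x_i^t)-\sum_Av_i(x_i^*)\ge\int_c^Y\lambda_A(z')\,dz'\ge\tau\lambda_t.$$

For $i\in F$, put $\delta_i=x_i^*-x_i^t$, which is positive because $x_i^t\le\tau$. This gives (5) and $\sum_F\delta_i\le B$. Finally, $D_t+\sum_F\delta_i=Y+\sum_Fx_i^*\le B+3\tau$. ■

We now restrict the mobiles that may exceed their baseline. Let

$$z_j=\big\lfloor(\tau/k)(1+1/k)^j\big\rfloor,\qquad j=0,\dots,2k\lceil\log_2k\rceil.$$

For every integer $\delta\in[1,B]$, there is a $j$ with

$$\delta\le z_j\le(1+1/k)\delta+\tau/k.\tag{6}$$

The *gain* of mobile $i$ for the pair $(t,j)$ is $v_i(x_i^t+z_j)-v_i(x_i^t)$. The *leaders* for $(t,j)$ are the $k$ mobiles with the largest gains, with ties broken by index. The *signature* of a state consists of the pairs $(e_t,D_t)$ for all $t$, and the leaders for all $(t,j)$ together with their local states.

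A *plan* consists of a baseline $t$ and at most $k$ upgrades given to distinct mobiles. An upgrade of type $j$ adds $z_j$ to the allocation of a leader for $(t,j)$. The total size must not exceed $B+5\tau$. The *score* of the plan is $\hat W_t$ plus the gains of its upgrades.

The signature determines all plans and their scores. Our rule executes a plan of maximum score, chosen by a fixed procedure that reads only the signature.

*Lemma 3: The rule has budget $(1+\eta)P_T$, and its value is at least $V^*(s)$ in every state.*

*Proof:* The power is at most $q(k+5)\tau=P_T(1+6/(k-1))\le(1+\eta)P_T$.

Take $t$, $F$, and $\delta_i$ from Lemma 2, and round each $\delta_i$ up as in (6). The value does not decrease, and the size grows by at most $B/k+\tau=2\tau$.

Suppose that an upgrade of type $j$ is held by a mobile that is not a leader for $(t,j)$. Fewer than $k$ mobiles hold upgrades, so some leader for $(t,j)$ holds none. Moving the upgrade to that leader preserves the size and does not decrease the gain. Repeating this step yields a plan of value at least $V^*(s)+\tau\lambda_t$.

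By the right inequality in (4), this plan has score at least $V^*(s)-\kappa$. The executed plan has at least this score. By the left inequality in (4), its value is at least $V^*(s)$. ■

### D. Exact Evaluation

*Lemma 4: The performance vector of the rule can be computed exactly in time $(kL)^{O(k^3\log k)}$, for weights of length polynomial in $L$.*

*Proof:* A signature has $O(k^3\log k)$ entries, each with $(kL)^{O(1)}$ possible values. Enumerate all candidates $\sigma$, keeping those for which $D_t-\text{length}(e_t)<t\tau\le D_t$ for all $t$.

For a fixed $\sigma$, let $x_i^t(s_i)$ be the total length of the segments of $(i,s_i)$ that do not come after $e_t$ in the fixed order. This number, and hence every gain of mobile $i$, depends only on $s_i$ and $\sigma$. A state has signature $\sigma$ if and only if the following hold.

1. The owner of each $e_t$ and each listed leader are in the local states named by $\sigma$.
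2. For each $(t,j)$, every unlisted mobile ranks below all the listed leaders.
3. $\sum_ix_i^t(s_i)=D_t$ for every $t$.

The gains of the listed leaders are fixed by $\sigma$. Conditions 1 and 2 therefore say that each $s_i$ lies in a computable set $S_i(\sigma)$. Given $\omega$, the probability of $\sigma$ is the coefficient of $\prod_tZ_t^{D_t}$ in

$$\prod_i\Big(\sum_{s_i\in S_i(\sigma)}\pi_{\omega,i}(s_i)\prod_{t=1}^{k+1}Z_t^{x_i^t(s_i)}\Big).\tag{7}$$

We multiply the factors one at a time and discard degrees of $(k+2)\tau$ or more. At most $((k+2)\tau)^{k+1}$ coefficients are stored, each of polynomial length.

Given $\sigma$, the mode of mobile $i$ depends only on $s_i$. To obtain its contribution to a coordinate of $r$, we multiply each term of the $i$th factor of (7) by the contribution of the corresponding mode, and extract the same coefficient. Summing over $i$ and $\sigma$, and averaging over $\omega$, gives $r$. ■

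### E. Implementation

When admission is requested, the base-station runs Proposition 1 with the subroutine given by Lemmas 3 and 4. If it admits, it stores at most $J+1$ weight vectors and their probabilities.

In each slot, it draws one weight vector, sorts the segments, and forms the signature. For each $t$, it finds the best plan by dynamic programming over the leaders, with the number of upgrades and their total size as the state. This takes time polynomial in $L$ and $k$. The enumeration in Lemma 4 is needed only at admission. This completes the proof of Theorem 1.

## IV. Examples

### A. Performance and Fairness Constraints

Let $U_i$ and $P_i$ be the utility and power of the mode selected for mobile $i$. The three constraints of [1] are

$$EU_i\ge C_i,\qquad EU_i\ge f_i\sum_jEU_j,\qquad EP_i\ge h_iP_T.$$

Each has the form required by (P). An outage constraint is the first of these with a zero-one utility. The running time depends on the outage target only through its number of digits.

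For any one of the three types, we can also allow continuous power. Suppose that the utility in each local state is a nondecreasing function of the mobile’s own power, vanishes at zero, and is given as a rational number at each multiple of $P_T/\lceil M/\eta\rceil$. Rounding all powers up to these multiples costs at most $\eta P_T$ and preserves the first and third constraints. For the second, mixing each rounded mode with the idle mode restores the original expected utilities. Theorem 1, applied with budget $(1+\eta)P_T$, then gives total margin at most $3\eta P_T$. This covers sigmoidal utilities.

### B. Minimum Power

Suppose that the powers of the modes do not depend on the budget, as when $\theta=0$. Let $P^*$ be the least budget for which the constraints are feasible, and suppose that it is positive and finite. Starting from the smallest positive power of a mode, we increase a trial budget by factors of $1+\eta$. At each trial we delete the modes that exceed it and apply Theorem 1.

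The first admission occurs within $O(L/\eta)$ trials, at a trial budget of at most $(1+\eta)P^*$. We obtain a policy with budget at most $(1+\eta)^2P^*$ that violates no constraint. In the language of [11], this is a polynomial-time approximation scheme for the pooled capacity needed to meet individual service probabilities, when demands are independent and finitely supported.

### C. Several Base-Stations

Consider a cluster of $d$ base-stations, where intercell interference is calculated as if all of them transmit at full power. A mode specifies a serving base-station and a rate, and (2) gives its power. For fixed $d$, Theorem 2 solves joint admission control, per-slot cell selection, and power scheduling with any fixed margin. A limit on spreading codes can be included as another resource.

### D. A Border-Type Test

Let the constraints prescribe, as equalities, the probability of each mode of each mobile in each local state. This table is called a *reduced form* in auction theory. Theorem 2 either declares correctly that it cannot be implemented, or implements it exactly with $1+\eta$ times the resources.

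If every mode uses a multiple of $1/m$ of each budget, for a fixed integer $m$, then a margin $\eta<1/m$ permits no new allocation. In that case the algorithms use no margin at all.

## V. Complexity Issues

We now show that neither the margin nor the growth of the exponent can be avoided. The exponential time hypothesis (ETH) states that, for some $c>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{cn})$.

*Theorem 3: Consider one resource, $\theta=0$, independent channels with at most two states, one rate per mobile, and minimum performance constraints.*

*(a) Deciding the feasibility of (P) is #P-hard under polynomial-time Turing reductions. So is solving (P) with margin $\eta P_T$, when $1/\eta$ is part of the input and is written in unary.*

*(b) Under ETH, there is a $c>0$ such that, for every sufficiently small fixed $\eta$, no deterministic algorithm solves (P) with margin $\eta P_T$ in time $O(L^{c/\eta})$.*

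*Proof:* See Appendix C. ■

Part (a) adapts the obstruction for public projects in [7]. The hard instances have $P_{\max}=P_T$. We can add any fixed number of mobiles that need power $P_{\max}$ in every slot, and enlarge $P_T$ accordingly. Both parts then hold for margin $\eta P_{\max}$. Hence, under ETH, a running time of fixed polynomial degree requires a margin of the order used in Proposition 2.

## VI. Numerical Example

The following instance can be solved by hand. Mobile 0 needs power $P_T$. Mobiles 1 and 2 are independently ON with probability $1/2$. Each needs $P_T/2$ when ON and cannot be served when OFF. Mobile 0 must be served in half of the slots, and mobiles 1 and 2 each in a fraction $C$ of the slots.

A single-server scheduler supports only $C\le1/4$. A test based on average power accepts $C=1/2$. The true limit is $C=3/8$ for every budget in $[P_T,1.5P_T)$. Indeed, two mobiles can be served together only when both 1 and 2 are ON, so $1/2+2C\le5/4$. Equality is attained by serving them whenever both are ON, and in half of the slots in which just one is ON. Thus the average power test remains wrong even with a large margin, while Theorem 1 with any $\eta<1/2$ decides this instance exactly.

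## VII. Conclusion

We have studied the admission control problem left open in [1], for known and conditionally independent channels with finitely many local states and modes. The exact problem is #P-hard. With any fixed margin and any fixed number of resources, it can be solved in polynomial time, with no error in the constraints and no loss of total utility.

The exponents in Theorems 1 and 2 are large, so these theorems establish tractability in principle. Proposition 2 is the more usable algorithm when each mobile takes a small part of the power. The best exponent for one resource remains open: under ETH it lies between $\Omega(1/\eta)$ and $O(\eta^{-3}\log(2/\eta))$.

## Appendix A: Proof of Proposition 1

Let $Q$ be the product of the denominators in the input. Every rule has a performance vector in $Q^{-1}\mathbb Z^{J+1}$, of length polynomial in $L$.

We use the following result [22, Theorem 6.4.1]. Given a separation oracle for a polyhedron, and a bound on the length of its defining inequalities, the ellipsoid method finds a point of the polyhedron or declares it empty. Its running time is polynomial in the dimension and that bound.

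For a target $b=(b_0,K_1,\dots,K_J)$, we answer a query $w$ as follows. If some $w_j<0$, we return the inequality $w_j\ge0$. Otherwise we call the subroutine and obtain $r$.

- If $w\cdot(b-r)\ge1$, we stop. Then $\Psi(w)<w\cdot b$, so no vector in $\mathcal R$ dominates $b$. We say that $b$ is *refuted*.
- Otherwise, we return the violated inequality $w\cdot(b-r)\ge1$.

Suppose that we never stop. All answers are valid for the empty polyhedron, so the method must declare emptiness. They are also valid for the polyhedron defined by $w\ge0$ and the returned inequalities, which is therefore empty. By Farkas’ lemma, a convex combination of the collected vectors dominates $b$. We say that $b$ is *met*.

We first take $b_0=0$ and reject if $b$ is refuted. Otherwise we bisect on $b_0$, starting with an upper end that exceeds every possible total utility. The lower end is always met. If (P) is feasible, the upper end always exceeds its optimal value $U^*$.

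Let $U'$ be the largest $r_0$ of a convex combination of the collected vectors that satisfies the $J$ constraints. It is at least the lower end. Both $U'$ and $U^*$ are values of linear programs with $J+1$ rows whose columns come from rules. By Cramer’s rule, their denominators are at most a computable number $Q_1=2^{\mathrm{poly}(L)}$. Once the interval is shorter than $Q_1^{-2}$, we have $U'>U^*-Q_1^{-2}$, and hence $U'\ge U^*$. A basic optimal solution uses at most $J+1$ rules. ■

## Appendix B: Proof of Theorem 2

We construct the subroutine of Proposition 1. Normalize each budget to one, and delete the modes that exceed a budget. Let $k=\lceil27d/\eta\rceil$ and $\varepsilon=1/k$. Round each coordinate of each usage vector $p(a)$ up to a multiple of $1/(kM)$. Every feasible allocation then uses at most $(1+\varepsilon)\mathbf 1$.

We write $|\cdot|$ for the $\ell_1$ norm. For a possibly fractional allocation $x$ and a set $X$ of mobiles, $v_X(x)$ and $p_X(x)$ denote their total value and usage. We omit $X$ when it contains all mobiles.

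*Step 1: Linear programs.* Let $\tau_\ell=\varepsilon^{\ell+1}$. A mode is *large* if $|p(a)|>\tau_0$, and *small* otherwise. A small mode has *scale* $\ell\in\{1,\dots,k\}$ if $\tau_\ell<|p(a)|\le\tau_{\ell-1}$, and scale $k+1$ if $|p(a)|\le\tau_k$. Let $d'=d(k+1)$. The *lifted usage* $\hat p(a)\in\mathbb R^{d'}$ has $p(a)$ in the block of its scale and zeros elsewhere.

For $c\in\mathbb R_+^{d'}$, let $\Phi(c)$ be the largest value of a fractional allocation of small modes with total lifted usage at most $c$. With slack variables, this linear program has $M+d'$ equality constraints.

Put $\beta=\varepsilon/(4d')$, $n=3d/\beta$, and $\zeta=(\xi,\xi^2,\dots,\xi^{d'})$ for a small $\xi\in(0,\beta]$. Define a coarse grid and a fine grid by

$$\mathcal C=\zeta+\beta\{1,\dots,n\}^{d'},\qquad\mathcal F=\zeta+\frac\beta n\{0,\dots,n(n+1)\}^{d'}.$$

We also add a distinct positive power of $\xi$ to the value of every mode.

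We claim that, for a suitable $\xi=2^{-\mathrm{poly}(L)}$, the optimal basis is unique in every state and at every $c\in\mathcal F$. A basic variable that does not depend on $c$ is the only basic mode of its mobile and equals one. Every other basic variable is a nonzero polynomial in $\xi$. The reduced cost of a nonbasic mode contains its own power of $\xi$. The reduced cost of a nonbasic slack depends on the value of some basic mode, because its column is not a combination of other slack columns. All these polynomials have coefficients of polynomial length, so none vanishes at a small enough $\xi$ of polynomial length. Every basis is then primal and dual nondegenerate, which proves the claim.

We also take $M\xi$ smaller than the reciprocal of a common denominator of the original values. A weak inequality between the perturbed values of two integral allocations then implies the same inequality between their original values. We use perturbed values from now on.

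*Step 2: Records.* Let $x^c$ and $\lambda(c)\ge0$ be the optimal allocation and prices at $c\in\mathcal F$. At most $d'$ mobiles have more than one basic mode, and we call them *split*. The *record* at $c$ lists

- the basic slacks;
- the split mobiles, with their local states and basic modes;
- the total lifted usage $Y(c)$ of the other mobiles.

The record determines $\lambda(c)$. Indeed, basic slacks have zero price, and the basic modes of a split mobile have equal surplus $v-\lambda(c)\cdot\hat p$. These are $d'$ independent equations. The record also determines the fractions of the split mobiles and the slacks. Nonsingularity, nonnegativity of these quantities, and optimality for the split mobiles can thus be checked from the record alone.

A state has a given record that passes these checks if and only if the following hold. The split mobiles are in their listed states, every other mobile has a unique small mode of largest surplus, and the lifted usages of those modes sum to $Y(c)$. For sufficiency, note that these conditions exhibit a primal and dual feasible basis, which must be the unique optimal one.

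*Step 3: A substitute for $\Phi$.* Using a fixed procedure that reads only the prices, choose $\phi:\mathcal F\to\mathbb Q$ such that

$$\phi(c')\le\phi(c)+\lambda(c)\cdot(c'-c)\qquad\text{for all }c,c'\in\mathcal F.$$

A solution exists because $\Phi$ is one. Every solution is nondecreasing.

For $a,b\in\mathcal C$, let $\Delta=(b-a)/n$ and $c_t=a+t\Delta$. Then $c_0,\dots,c_{n+1}\in\mathcal F$, and for $t=1,\dots,n$,

$$\phi(c_{t+1})-\phi(c_t)\le\lambda(c_t)\cdot\Delta\le\Phi(c_t)-\Phi(c_{t-1}).$$

We sum over $t$, and use $-\beta\mathbf 1\le\Delta\le\beta\mathbf 1$ and monotonicity. This gives

$$\phi(b-\beta\mathbf 1)-\phi(a+\beta\mathbf 1)\le\Phi(b)-\Phi(a).$$

With $\kappa=\max_{a\in\mathcal C}\{\Phi(a)-\phi(a+\beta\mathbf 1)\}$, it follows that, for all $a,b\in\mathcal C$,

$$\Phi(a)\le\phi(a+\beta\mathbf 1)+\kappa,\qquad\phi(b-\beta\mathbf 1)+\kappa\le\Phi(b).\tag{8}$$

*Step 4: The rule.* Let $m=9dk^k$. A *plan* starts from $x^b$ for some $b\in\mathcal C$. It reassigns at most $m$ mobiles, including all split ones, to single modes, which may be large. Its *score* is $\phi(b-\beta\mathbf 1)$ plus the change in value caused by the reassignments. By (8), its value is at least its score plus $\kappa$.

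Partition $[-1,1]^d$ into cells of side $\varepsilon/m$. For a given $b$ and a cell, the *gain* of an unsplit mobile is its largest change in value among the modes whose change in usage lies in the cell. It is $-\infty$ if there is no such mode. The *leaders* are the $m$ unsplit mobiles with the largest gains, or all of them if there are fewer, with ties broken by index.

The *signature* consists of all records, and all leaders with their local states. Consider the plans that reassign only split mobiles and leaders for their starting point $b$, and that use at most $(1+27d\varepsilon)\mathbf 1\le(1+\eta)\mathbf 1$. The signature determines these plans and their scores. The rule executes one of maximum score, breaking ties from the signature alone.

*Step 5: A good plan exists.* Let $x^*$ be any integral allocation with $p(x^*)\le(1+\varepsilon)\mathbf 1$. Let $F$ be the set of mobiles with large modes in $x^*$, and let $A$ be its complement. Put $\alpha=12d\varepsilon$.

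Consider the linear program over the small modes of the mobiles in $A$, with the $d$ ordinary budgets $p_A(x^*)+\alpha\mathbf 1$. Let $\mu\ge0$ be its optimal prices. By duality, its value is at least $v_A(x^*)+\alpha|\mu|$. A basic optimal solution splits at most $d$ mobiles. Give each of them the most valuable mode in its support. Give each mobile in $F$ a small mode that maximizes $v-\mu\cdot p$.

In the resulting integral allocation $y$, every mobile maximizes $v-\mu\cdot p$ over its small modes, and

$$v_A(y)\ge v_A(x^*)+\alpha|\mu|,\qquad p_A(y)\le p_A(x^*)+13d\varepsilon\mathbf 1.\tag{9}$$

Since $|p_F(y)|\le|p_F(x^*)|$, we also have $|p(y)|\le d(1+\varepsilon+13d\varepsilon)\le2d$.

Choose $a\in\mathcal C$ with $\hat p(y)\le a\le\hat p(y)+2\beta\mathbf 1$. Let $b=a+2\beta\mathbf 1\in\mathcal C$ and $x=x^b$. By (8),

$$\phi(b-\beta\mathbf 1)+\kappa\ge\Phi(a)\ge v(y).\tag{10}$$

Over any set of scales, the usage of $x$ exceeds that of $y$ by at most $4\beta(k+1)\le\varepsilon$ in each coordinate. In particular, $|p(x)|\le3d$.

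Choose a scale $\ell\le k$ in which the usage of $y$ has norm at most $2d\varepsilon$. Let $X$ consist of $F$, the split mobiles of $x$, and the mobiles whose mode in $y$ or in $x$ has scale less than $\ell$. Counting these four groups gives

$$|X|\le\frac{2d}{\tau_0}+d'+\frac{2d}{\tau_{\ell-1}}+\frac{3d}{\tau_{\ell-1}}\le\frac{9d}{\tau_{\ell-1}}\le m.$$

Under either $x$ or $y$, the mobiles in $X$ therefore use at most $|X|\tau_\ell\le9d\varepsilon$ of each resource in the scales greater than $\ell$.

Let $y_<$, $y_=$, and $y_>$ be the usages of $y$ in the scales less than, equal to, and greater than $\ell$, and let $\bar X$ be the complement of $X$. Then

$$p_X(x)\le y_<+y_=+(9d+1)\varepsilon\mathbf 1,\qquad p_X(y)\ge y_<,$$

$$p_{\bar X}(x)\le y_=+y_>+\varepsilon\mathbf 1,\qquad p_{\bar X}(y)\ge y_>-9d\varepsilon\mathbf 1.$$

Since $y_=\le2d\varepsilon\mathbf 1$, we obtain

$$p_X(x)\le p_X(y)+\alpha\mathbf 1,\qquad p_{\bar X}(x)\le p_{\bar X}(y)+\alpha\mathbf 1.\tag{11}$$

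Because $y$ maximizes $v-\mu\cdot p$ for each mobile, the first inequality gives $v_X(x)\le v_X(y)+\alpha|\mu|$.

Now start from $x$, reassign $F$ as in $x^*$, and reassign $X\setminus F$ as in $y$. By (10) and (9), the score of this plan plus $\kappa$ is at least

$$v(y)+v_F(x^*)+v_{X\setminus F}(y)-v_X(x)\ge v_A(y)+v_F(x^*)-\alpha|\mu|\ge v(x^*).$$

By (11) and (9), its usage is at most

$$p_F(x^*)+p_A(y)+\alpha\mathbf 1\le(1+(25d+1)\varepsilon)\mathbf 1.$$

Suppose that a reassigned unsplit mobile is not a leader for the cell containing its change in usage. Then one of the $m$ leaders for that cell is not reassigned. Return the mobile to its mode in $x$, and reassign that leader to its best mode for the cell. The score does not decrease, and each usage coordinate grows by at most $\varepsilon/m$.

After at most $m$ such exchanges, the plan is one of those considered by the rule, since $25d+2\le27d$. Hence the executed plan has value at least $v(x^*)$. As $x^*$ was arbitrary, the rule satisfies $w\cdot r\ge\Psi(w)$.

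*Step 6: Exact evaluation.* For fixed $d$ and $\eta$, a signature has a bounded number of entries, each with polynomially many possible values. By Step 2 and the definition of the leaders, a candidate that passes the checks occurs exactly when two conditions hold. Each $s_i$ lies in a computable subset of $S_i$, and the sums $Y(c)$ take their listed values.

After multiplication by $kM$, these are a bounded number of integer sums with polynomial range, and each summand depends on one local state. Given the signature, the mode of mobile $i$ also depends only on $s_i$. Coefficient extraction as in (7) therefore gives the exact performance vector in polynomial time.

In a slot, the rule solves a bounded number of linear programs and examines polynomially many plans. Proposition 1 completes the proof. ■

## Appendix C: Proof of Theorem 3

Mobile 0 has a constant channel and needs power $P_T$. Mobiles $1,\dots,n$ are independently ON with probability $1/2$. Each needs $P_T/k$ when ON and cannot be served when OFF. A served mobile has utility one.

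For every budget in $[P_T,(1+1/k)P_T)$, a slot can serve either mobile 0 alone or at most $k$ of the ON mobiles. An algorithm with margin less than $P_T/k$ therefore decides membership in the polytope $\mathcal K$ of feasible nonnegative requirement vectors exactly. This polytope lies in the unit cube and contains $[0,1/(2n+2)]^{n+1}$.

By the theorem of Yudin and Nemirovskii [22, Section 4.3], a membership oracle for a convex body with known inner and outer balls allows a linear function to be maximized to any accuracy. The time is polynomial in the dimension, the length of the data, and the number of digits of accuracy.

For nonnegative integer weights, the maximum over $\mathcal K$ is $f(w_0)=E\max\{w_0,Z\}$. Here $Z$ is the sum of the $k$ largest weights of the ON mobiles, or of all their weights if fewer are ON. The maximum is a multiple of $2^{-n}$, so it can be found exactly. For an integer $w_0\ge1$, we can therefore compute

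$$f(w_0+1)-2f(w_0)+f(w_0-1)=\Pr\{Z=w_0\}.\tag{12}$$

(a) Take $k=n$ and $\eta=1/(2n)$. Then $2^n$ times (12) counts the subsets of $w_1,\dots,w_n$ with sum $w_0$. This includes counting the perfect matchings of a bipartite graph with $n$ edges, which is #P-hard [23]. To see this, use one digit in base $n+1$ for each vertex. Give each edge a one in the digits of its two endpoints, and give $w_0$ a one in every digit.

(b) By the sparsification lemma [24] and the standard reduction from 3-SAT, ETH implies the following. For some $c_0>0$, Subset Sum with $m$ positive numbers $a_j$ and a target $T$, all of $O(m)$ bits, cannot be solved in time $O(2^{c_0m})$.

Let $k=\lfloor1/(2\eta)\rfloor$ and $H=k\sum_ja_j+T+1$. Divide the numbers into groups $l=0,\dots,k-1$, each of size at most $\lceil m/k\rceil$. For each subset $X$ of group $l$, create a mobile of weight $\sum_{j\in X}a_j+H(k+1)^l$. Then $n\le k2^{\lceil m/k\rceil}$. Let $w_0=T+H\sum_l(k+1)^l$.

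No carries occur when at most $k$ weights are added. A set of at most $k$ mobiles thus has weight $w_0$ exactly when it contains one subset from each group and their union sums to $T$. Every set of mobiles is the ON set with positive probability. Hence (12) is positive if and only if the Subset Sum instance has a solution.

For an absolute constant $c_1$, the reduction takes time $O((nmk)^{c_1})$, which also bounds the number and length of its queries. An algorithm with running time $O(L^e)$ would therefore solve Subset Sum in time $2^{c_1(e+1)m/k}\,\mathrm{poly}(m)$ for fixed $k$. It follows that $e\ge c_0k/c_1-1$, which proves (b). ■
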